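\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ep}{\textnormal{\textsc{ExPos}}}
\newcommand{\logspace}{\textnormal{\textsc{LogSpace}}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\csp}{\mathrm{CSP}}
\newcommand{\pcsp}{\mathrm{PCSP}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\phi}{\varphi}
\newcommand{\card}[1]{\lvert#1\rvert}

\title{\bfseries Complexity of Existential Positive First-Order Logic\\
  Under a Promise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Let $\Gamma$ and $\Delta$ be finite or infinite structures with the
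  same finite relational signature, such that every existential
  positive sentence true in~$\Gamma$ is true in~$\Delta$. We show that
  telling the existential positive sentences true in~$\Gamma$ from
  those false in~$\Delta$ is in $\logspace$, or is complete under
  logarithmic-space reductions for $\pcsp(\Gamma,\Delta)_\np$, the
  closure of the promise constraint satisfaction problem of
  $(\Gamma,\Delta)$ under non-deterministic polynomial-time many-one
  reductions. This contains the dichotomy of Bodirsky, Hermann and
  Richoux, where $\Gamma=\Delta$, and that of Asimi, Barto and Butti,
  where both structures are finite.

  In the hard case there is a least number~$m$ of existential positive
  formulas that are separately satisfiable in~$\Gamma$ and jointly
  unsatisfiable in~$\Delta$. Clauses with $2m-1$ disjuncts, each a
  conjunction of atoms, suffice for completeness, and $m+1$ disjuncts
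  suffice for NP-hardness. For every $m\geq2$ some pair requires the
  first bound, and some pair requires the second unless
  $\mathrm{P}=\np$. The dichotomy extends to function symbols if
  equality is available or $\Delta$ is finite, but not in general.

  \medskip
  \noindent
  Key words: Computational Complexity, Model Checking, Promise
  Constraint Satisfaction, Infinite Structures
\end{abstract}

\section{Introduction}

This paper is about the evaluation of existential positive sentences
when every relation has a strict and a relaxed interpretation. A
formula is \emph{existential positive} if it is built from atoms with
$\land$, $\lor$ and~$\exists$. Equality may be used only if it belongs
to the signature. Signatures are finite, and domains are non-empty and
of any cardinality. A \emph{template} is a pair $(\Gamma,\Delta)$ of
structures with the same signature such that every existential
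positive sentence true in~$\Gamma$ is true in~$\Delta$. A homomorphism
from~$\Gamma$ to~$\Delta$ guarantees this. Each template gives a
promise problem.

\begin{trivlist}
\item[]\textbf{Problem:} $\ep(\Gamma,\Delta)$\\
  \textit{Input:} An existential positive sentence $\Phi$.\\
  \textit{Yes:} $\Phi$ is true in $\Gamma$.\\
  \textit{No:} $\Phi$ is false in $\Delta$.
\end{trivlist}

A \emph{block} is a non-empty conjunction of atoms, and a
\emph{clause} is a non-empty disjunction of blocks. A sentence has
\emph{width}~$k$ if it is the existential closure of a conjunction of
clauses with at most $k$ blocks each. We write $\ep_k(\Gamma,\Delta)$
for the restriction of the problem to sentences of width~$k$. The case
$k=1$ is the \emph{promise constraint satisfaction problem}
$\pcsp(\Gamma,\Delta)$. For recent work on this problem over infinite
templates, see~\cite{BBN,Mottet}.

Two cases of $\ep(\Gamma,\Delta)$ have been classified for relational
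signatures. Bodirsky, Hermann and Richoux~\cite{BHR} treated
$\Gamma=\Delta$, extending results for finite
structures~\cite{HR,Martin}. They proved that the problem is in
$\logspace$ or is complete, under polynomial-time many-one reductions,
for the class $\csp(\Gamma)_\np$ of problems that reduce
non-deterministically to the constraint satisfaction problem
of~$\Gamma$. Asimi, Barto and Butti~\cite[Theorem~9]{ABB} treated
finite $\Gamma$ and~$\Delta$. There the problem is in $\logspace$ or
NP-complete, and hardness comes from colouring rainbow-colourable
hypergraphs.

Neither argument covers all templates. The one in~\cite{BHR} simulates
a Boolean variable by two formulas that are satisfiable but exclude
each other. Under a promise such formulas need not exist. Take the
complete graphs $\Gamma=K_2$ and $\Delta=K_4$. The union of two
bipartite graphs is $4$-colourable, so any two existential positive
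formulas satisfiable in~$\Gamma$ are jointly satisfiable in~$\Delta$.
Yet the problem is NP-hard by~\cite{ABB}. A reduction from hypergraph
colouring, in turn, gives only NP-hardness, while a problem with an
infinite template may lie far outside NP.

We prove the dichotomy, including completeness, for all relational
templates and under logarithmic-space reductions. We also determine
how much disjunction is needed in the worst case. The answer depends
on the least number~$m$ of formulas that are separately satisfiable
in~$\Gamma$ and jointly unsatisfiable in~$\Delta$. Width $m+1$ always
gives NP-hardness, and width $2m-1$ always gives completeness. Both
numbers equal~$3$ when $\Gamma=\Delta$. For $m\geq3$ they differ, and
we construct infinite templates for which all widths from $m+1$ to
$2m-2$ are NP-hard and not complete. Finally, we extend the dichotomy
to two classes of templates with function symbols, and show that the
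completeness statement of~\cite{BHR} can fail outside these classes.

Our reduction has the shape used by Barto and Kozik~\cite{BK}: it
passes to small sets of variables and encodes their assignments by a
long code. We use it to recover a single computation of a
non-deterministic machine together with a solution in~$\Delta$ of the
output of that computation. Other borrowed ideas are credited where
they occur. In a different direction, Bodirsky, Kozik, Madelaine,
Martin and Wrona~\cite{BKMMW} add universal quantifiers. They show
that model checking over a single relational structure is then in
$\logspace$, NP-hard or coNP-hard, and they settle some promise cases.

\section{Main Result}

A promise problem is a pair of disjoint sets of strings, its
\emph{yes-instances} and \emph{no-instances}. An algorithm has to
accept the former and reject the latter. A many-one reduction has to
map yes-instances to yes-instances and no-instances to no-instances.

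\begin{definition}[after \cite{LLS}]
  For promise problems $L$ and $L'$ we write $L\leq_\np L'$ if there
  is a non-deterministic polynomial-time machine, each of whose
  computations either gives up or produces an output, such that
  \begin{itemize}
  \item on a yes-instance of $L$, some output is a yes-instance
    of~$L'$;
  \item on a no-instance of $L$, every output is a no-instance
    of~$L'$.
  \end{itemize}
  The class of all $L$ with $L\leq_\np L'$ is denoted by $L'_\np$.
\end{definition}

The relation $\leq_\np$ is transitive, and the languages in
$\pcsp(\Gamma,\Gamma)_\np$ form the class $\csp(\Gamma)_\np$
of~\cite{BHR}. The classification is governed by one parameter.

\begin{definition}
  The \emph{refutation number} $\rho(\Gamma,\Delta)$ of a template is
  the least~$m$ for which there are existential positive formulas
  $\theta_1,\dots,\theta_m$, each satisfiable in~$\Gamma$, whose
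  conjunction is unsatisfiable in~$\Delta$. If there is no such~$m$,
  we put $\rho(\Gamma,\Delta)=\infty$ and call the template
  \emph{locally refutable}.
\end{definition}

\begin{proposition}\label{prop:rho}
  Let $(\Gamma,\Delta)$ be a template and $m=\rho(\Gamma,\Delta)$.
  \begin{enumerate}
  \item[(a)] We have $m\geq2$. If $m$ is finite, then
    $\theta_1,\dots,\theta_m$ can be chosen to be blocks.
  \item[(b)] The template is locally refutable if and only if every
    block whose atoms are separately satisfiable in~$\Gamma$ is
    satisfiable in~$\Delta$.
  \item[(c)] If $\Gamma=\Delta$, then $m\in\{2,\infty\}$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  (a) The definition of a template excludes $m=1$. Rename the bound
  variables of the $\theta_i$ apart and delete the quantifiers. This
  affects neither the satisfiability of any $\theta_i$ nor that of
  their conjunction. Then replace each $\theta_i$ by a disjunct of its
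  disjunctive normal form that is satisfiable in~$\Gamma$.

  (b) The atoms of a block violating the condition show that $m$ is
  finite. Conversely, if $m$ is finite, then the conjunction of the
  blocks from~(a) violates the condition.

  (c) If $m$ is finite, then $\theta_2\land\dots\land\theta_m$ is
  satisfiable in $\Delta=\Gamma$ by minimality. Together with
  $\theta_1$ it shows that $m=2$.
\end{proof}

By~(b) and~\cite[Proposition~3]{BHR}, the template $(\Gamma,\Gamma)$
is locally refutable exactly when $\Gamma$ is locally refutable in the
sense of that paper. Under a promise every value $m\geq2$ occurs.
Indeed, a graph is a union of $m$ graphs that are $a$-colourable if
and only if it is $a^m$-colourable. So for $2\leq a\leq b$ the number
$\rho(K_a,K_b)$ is the least $m$ with $a^m>b$.

Our main result is proved in Section~\ref{sect:proof}.

\begin{theorem}\label{thm:main}
  Let $(\Gamma,\Delta)$ be a template with a finite relational
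  signature, and let $m=\rho(\Gamma,\Delta)$. If $m=\infty$, then
  $\ep(\Gamma,\Delta)$ is in $\logspace$. Otherwise the following hold
  under logarithmic-space many-one reductions.
  \begin{enumerate}
  \item[(a)] The problem $\ep(\Gamma,\Delta)$ is complete for
    $\pcsp(\Gamma,\Delta)_\np$, and so is $\ep_k(\Gamma,\Delta)$ for
    every $k\geq2m-1$.
  \item[(b)] The problem $\ep_{m+1}(\Gamma,\Delta)$ is NP-hard.
  \end{enumerate}
\end{theorem}

In Section~\ref{sect:optimal} we show that, as functions of~$m$, the
first width cannot be lowered, and the second cannot be lowered unless
$\mathrm{P}=\np$.

\begin{theorem}\label{thm:optimal}
  Let $m\geq2$. Among the templates with a finite relational signature
  and refutation number~$m$ there are
  \begin{enumerate}
  \item[(a)] a countable one for which $\ep_{2m-1}(\Gamma,\Delta)$ has
    no computable many-one reduction to $\ep_{2m-2}(\Gamma,\Delta)$;
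  \item[(b)] a finite one for which $\ep_m(\Gamma,\Delta)$ is solvable
    in polynomial time.
  \end{enumerate}
\end{theorem}

\section{Proof}\label{sect:proof}

We first establish the parts of Theorem~\ref{thm:main} that do not
concern completeness.

\begin{theorem}\label{thm:simpler}
  Let $(\Gamma,\Delta)$ be a template and $m=\rho(\Gamma,\Delta)$. If
  $m=\infty$ and the signature is relational, then
  $\ep(\Gamma,\Delta)$ is in $\logspace$. If $m$ is finite, then
  $\ep_{m+1}(\Gamma,\Delta)$ is NP-hard under logarithmic-space
  many-one reductions.
\end{theorem}

The lemmas and propositions of this section allow function symbols,
which will be useful in Section~\ref{sect:functions}. Whenever
$m=\rho(\Gamma,\Delta)$ is finite, we fix blocks
$\theta_1(\bar x),\dots,\theta_m(\bar x)$ as in
Proposition~\ref{prop:rho}. The first lemma uses them to express,
imperfectly, that an unknown element of a finite set~$Q$ lies in a
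subset~$I$.

\begin{lemma}\label{lem:code}
  Let $m=\rho(\Gamma,\Delta)$ be finite and let $Q$ be a finite
  non-empty set. There are blocks $\beta_I$, for
  $\emptyset\neq I\subseteq Q$, such that
  \begin{itemize}
  \item for every $q\in Q$, the formula $\bigwedge_{I\ni q}\beta_I$ is
    satisfiable in~$\Gamma$;
  \item if $I_1,\dots,I_m$ are pairwise disjoint, then
    $\beta_{I_1}\land\dots\land\beta_{I_m}$ is unsatisfiable
    in~$\Delta$.
  \end{itemize}
\end{lemma}
\begin{proof}
  Take a fresh copy $\bar x_J$ of $\bar x$ for every tuple
  $J=(J_1,\dots,J_m)$ of pairwise disjoint non-empty subsets of~$Q$,
  and one more copy $\bar x_0$. Put
  \[
    \beta_I=\theta_1(\bar x_0)\land
    \bigwedge_{(J,j)\colon J_j=I}\theta_j(\bar x_J).
  \]
  The first conjunct only keeps the block non-empty. An element $q$
  lies in at most one entry of each~$J$. Hence
  $\bigwedge_{I\ni q}\beta_I$ imposes at most one of the $\theta_j$ on
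  each copy of~$\bar x$, and is satisfiable in~$\Gamma$. For the
  second claim, all of $\theta_1,\dots,\theta_m$ are imposed on
  $\bar x_J$, where $J=(I_1,\dots,I_m)$.
\end{proof}

The next lemma is the source of the two widths. Its use of disjoint
minimal sets is modelled on the treatment of smug sets by Brandts,
Wrochna and \v{Z}ivn\'y~\cite{BWZ}. Parts of partitions are always
non-empty.

\begin{lemma}\label{lem:partition}
  Let $\F$ be a family of non-empty subsets of a finite non-empty
  set~$Q$, without $m$ pairwise disjoint members. Suppose that every
  partition of $Q$ into at most $k$ parts has a part in~$\F$. If
  $k\geq m+1$, then $\F$ has a member of size at most $m-1$. If
  $k\geq2m-1$, then $\F$ contains a singleton.
\end{lemma}
\begin{proof}
  The trivial partition gives $Q\in\F$. Choose a maximal collection
  $F_1,\dots,F_s$ of pairwise disjoint inclusion-minimal members
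  of~$\F$, so that $1\leq s\leq m-1$. Pick $e_i\in F_i$. None of the
  $s+1$ sets
  \[
    F_1\setminus\{e_1\},\ \dots,\ F_s\setminus\{e_s\},\
    Q\setminus(F_1\cup\dots\cup F_s)
  \]
  is in $\F$, by the minimality of each $F_i$ and the maximality of
  the collection. The non-empty ones, together with
  $\{e_1,\dots,e_s\}$, partition $Q$ into at most $s+2\leq m+1$ parts.
  So $\{e_1,\dots,e_s\}\in\F$ if $k\geq m+1$. Splitting this last part
  into singletons gives at most $2s+1\leq2m-1$ parts. So some
  $\{e_i\}$ is in $\F$ if $k\geq2m-1$.
\end{proof}

Both hardness proofs use the same construction. A \emph{selection
instance} consists of a Boolean 3-CNF formula~$\phi$ over a set~$Z$ of
variables, a subset $Z_0\subseteq Z$, and an atom $\alpha_z$ in the
signature of the template for each $z\in Z_0$. It is
\emph{satisfiable} in a structure if $\phi$ has a satisfying
assignment~$w$ such that the atoms $\alpha_z$ with $z\in Z_0$ and
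$w(z)=1$ are jointly satisfiable in that structure.

For $U\subseteq Z$, let $Q_U$ be the set of maps $U\to\{0,1\}$ that
satisfy every conjunct of~$\phi$ whose variables all lie in~$U$. For
$I\subseteq Q_U$ and $V\subseteq U$, put $I|_V=\{p|_V:p\in I\}$. This
is a subset of~$Q_V$.

\begin{lemma}\label{lem:sentence}
  Let $m=\rho(\Gamma,\Delta)$ be finite, and fix $k,K\geq1$. From a
  selection instance one can compute in logarithmic space a
  sentence~$\Phi$ of width~$k$, with a bounded number of atoms per
  clause, that has the following properties.

  If the instance is satisfiable in~$\Gamma$, then $\Phi$ is true
  in~$\Gamma$. If $\Phi$ is true in~$\Delta$, then $Q_U\neq\emptyset$
  for all $U\subseteq Z$ with $\card U\leq K$, and there are families
  $\F_U$ of non-empty subsets of these $Q_U$ and an assignment $g$
  into~$\Delta$ such that
  \begin{enumerate}
  \item[(F1)] $\F_U$ does not have $m$ pairwise disjoint members;
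  \item[(F2)] every partition of $Q_U$ into at most $k$ parts has a
    part in $\F_U$;
  \item[(F3)] if $I\in\F_U$ and $V\subseteq U$, then $I|_V\in\F_V$;
  \item[(F4)] if $\{p\}\in\F_U$, $z\in U\cap Z_0$ and $p(z)=1$, then
    $g$ satisfies $\alpha_z$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Throughout, $U$ ranges over the subsets of $Z$ of size at most~$K$.
  If some $Q_U$ is empty, then $\phi$ is unsatisfiable. We then output
  $\exists\bar x.\,\theta_1\land\dots\land\theta_m$, which is false
  in~$\Delta$.

  Otherwise apply Lemma~\ref{lem:code} to each $Q_U$, using fresh
  variables for each~$U$, and call the resulting blocks $\beta_{U,I}$.
  For $\emptyset\neq I\subseteq Q_U$ define the block
  \[
    \gamma_{U,I}=\bigwedge_{V\subseteq U}\beta_{V,\,I|_V}\ \land\
    \bigwedge\{\alpha_z : z\in U\cap Z_0
    \text{ and } p(z)=1\text{ for all }p\in I\}.
  \]
  Let $\Phi$ be the existential closure of
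  \[
    \bigwedge_U\ \bigwedge_{\pi}\ \bigvee_{I\in\pi}\gamma_{U,I},
  \]
  where $\pi$ ranges over the partitions of $Q_U$ into at most $k$
  parts. Since $\card{Q_U}\leq2^K$, the number of atoms in a clause is
  bounded in terms of the template, $k$ and~$K$. A fresh variable can
  be named by its set~$U$ and a bounded index. To print the clauses
  for~$U$, it suffices to compute $Q_V$ for all $V\subseteq U$ by
  scanning~$\phi$, to consult a finite table, and to copy atoms
  $\alpha_z$ from the input. This takes logarithmic space.

  Suppose that the instance is satisfiable in~$\Gamma$, by means
  of~$w$. Choose values in~$\Gamma$ that satisfy all $\alpha_z$ with
  $w(z)=1$. Independently for each~$U$, choose values that satisfy all
  $\beta_{U,I}$ with $w|_U\in I$. Then $\gamma_{U,I}$ holds whenever
  $w|_U\in I$. Every partition of $Q_U$ has a part containing $w|_U$,
  so $\Phi$ is true in~$\Gamma$.

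  Suppose that $g$ satisfies the clauses of $\Phi$ in~$\Delta$, and
  extend it arbitrarily to all other variables. Let $\F_U$ consist of
  those $I$ for which $g$ satisfies $\gamma_{U,I}$. Since
  $\gamma_{U,I}$ contains $\beta_{U,I}$, Lemma~\ref{lem:code}
  gives~(F1). The clauses give~(F2). Every conjunct of
  $\gamma_{V,I|_V}$ is a conjunct of $\gamma_{U,I}$, which gives~(F3).
  In the situation of~(F4), $\alpha_z$ is a conjunct of
  $\gamma_{U,\{p\}}$.
\end{proof}

For width $m+1$ we use the Combinatorial Gap Theorem, stated here for
3-CNF formulas. It is not needed for Theorem~\ref{thm:main}(a).

\begin{theorem}[Barto and Kozik {\cite[Theorem~1]{BK}}]\label{thm:gap}
  For every $d\geq1$ there are $k_0\geq k_1\geq3$ with the following
  property. Let $\phi$ be a 3-CNF formula over~$Z$, where
  $\card Z\geq k_0$. For $i\in\{0,1\}$ and every $U\subseteq Z$ of
  size~$k_i$, let $L_i(U)$ be a subset of $Q_U$ of size at most~$d$.
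  If $L_0(W)|_U\cap L_1(U)\neq\emptyset$ whenever $U\subseteq W$,
  $\card W=k_0$ and $\card U=k_1$, then $\phi$ is satisfiable.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:simpler}]
  For $m=\infty$ the algorithm of~\cite{BHR} applies. Delete the
  quantifiers of the input~$\Phi$, replace each atom by \emph{true} if
  it is satisfiable in~$\Gamma$ and by \emph{false} otherwise, and
  evaluate. The replacement depends only on the relation symbol and
  the pattern of repeated variables, so it is given by a finite table.
  Boolean formulas can be evaluated in logarithmic space~\cite{Lynch}.
  For correctness we may assume that the bound variables of $\Phi$ are
  distinct. If $\Phi$ is true in~$\Gamma$, then the algorithm accepts
  by monotonicity. If it accepts, then $\Phi$ is true in~$\Delta$,
  because the atoms replaced by \emph{true} are jointly satisfiable
  in~$\Delta$.

  Now let $m$ be finite. We reduce from 3-SAT. Take $k_0,k_1$ from
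  Theorem~\ref{thm:gap} for $d=(m-1)^2$. Given~$\phi$, add unused
  variables so that $\card Z\geq k_0$, and apply
  Lemma~\ref{lem:sentence} with $Z_0=\emptyset$, $k=m+1$ and $K=k_0$.
  If $\phi$ is satisfiable, then the resulting sentence $\Phi$ is true
  in~$\Gamma$.

  Suppose that $\Phi$ is true in~$\Delta$. Call a set \emph{small} if
  it has at most $m-1$ elements. By (F1), (F2) and
  Lemma~\ref{lem:partition}, we can choose a small member $L_0(W)$
  of~$\F_W$ for each $W$ of size~$k_0$. For $U$ of size~$k_1$, let
  $L_1(U)$ be the union of a maximal collection of pairwise disjoint
  small members of~$\F_U$. By~(F1) it has at most $d$ elements, and by
  maximality it meets every small member of~$\F_U$. If $U\subseteq W$,
  then $L_0(W)|_U$ is such a member by~(F3). So $\phi$ is satisfiable
  by Theorem~\ref{thm:gap}.
\end{proof}

For finite~$\Delta$, local refutability has a simpler description.
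Call an element $b$ of~$\Delta$ \emph{valid} if every atom that is
satisfiable in~$\Gamma$ holds in~$\Delta$ when all variables are set
to~$b$. The following pigeonhole argument is adapted from~\cite{BHR}.

\begin{proposition}\label{prop:finite}
  A template $(\Gamma,\Delta)$ with finite $\Delta$ is locally
  refutable if and only if $\Delta$ has a valid element.
\end{proposition}
\begin{proof}
  A valid element gives local refutability by
  Proposition~\ref{prop:rho}(b). Suppose that no element is valid, and
  for each~$b$ choose an atom $\eta_b$ that shows this. Let $r\geq1$
  bound the number of variables in each of these atoms, and let $n$ be
  the size of~$\Delta$. Take a set $X$ of $rn$ variables, and form the
  conjunction of all injective renamings of all $\eta_b$ into~$X$.
  Each conjunct is satisfiable in~$\Gamma$. Every map from $X$
  to~$\Delta$ takes some value $b$ at least $r$ times, and so
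  falsifies a copy of~$\eta_b$.
\end{proof}

\begin{remark}\label{rmk:finite}
  Suppose that $\Gamma$ or $\Delta$ is finite, and that a machine $M$
  witnesses $L\leq_\np\pcsp(\Gamma,\Delta)$. The inputs on which some
  output of $M$ is true in the finite structure form a language in NP.
  It contains all yes-instances and none of the no-instances of~$L$.
  Every NP-hard problem is therefore hard for
  $\pcsp(\Gamma,\Delta)_\np$. Moreover, for a relational signature,
  $b$ is valid exactly when the constant map to~$b$ is a homomorphism
  from $\Gamma$ to~$\Delta$. Thus we recover the dichotomy
  of~\cite{ABB}, with hardness already at width $m+1$.
\end{remark}

When both structures are infinite, knowing that $\phi$ is satisfiable
is not enough. We need a satisfying assignment all of whose selected
atoms hold in~$\Delta$. A small set $I\in\F_U$ guarantees only the
atoms selected by all of its members, and this is why we turn to
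singletons. The next lemma glues them together. It is a simple form of
the results of~\cite{BK}, and the induction resembles that
in~\cite[Lemma~18]{GRS}. Put $\kappa(0)=0$ and
$\kappa(r)=3\kappa(r-1)+3$.

\begin{lemma}\label{lem:glue}
  Let $P$ be a set of partial maps from $Z$ to $\{0,1\}$ that is
  closed under restriction. Suppose that every $U\subseteq Z$ with
  $\card U\leq\kappa(r)$ is the domain of at least one and at most $r$
  members of~$P$. Then there is $w\colon Z\to\{0,1\}$ such that
  $w|_U\in P$ whenever $\card U\leq3$.
\end{lemma}
\begin{proof}
  We use induction on~$r$. For $r=0$ the hypothesis fails at
  $U=\emptyset$, so there is nothing to prove. Let $r\geq1$ and
  $t=\kappa(r-1)$. Call $(z,c)\in Z\times\{0,1\}$ \emph{extendible} if
  for every $V\subseteq Z$ with $\card V\leq t$ some $p\in P$ with
  domain $V\cup\{z\}$ has $p(z)=c$.

  Suppose that both $(z,0)$ and $(z,1)$ are extendible for some~$z$.
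  The set
  \[
    P'=\{p|_V : \card V\leq t,\ p\in P\text{ has domain }V\cup\{z\},\
    p(z)=0\}
  \]
  is contained in $P$ and closed under restriction. Each $V$ of size
  at most $t$ is the domain of at least one member of~$P'$. It is the
  domain of at most $r-1$ members, since one of the at most $r$
  members of $P$ with domain $V\cup\{z\}$ maps $z$ to~$1$. The
  induction hypothesis for $P'$ gives~$w$.

  Otherwise, choose for every $z$ a value $w(z)$ such that
  $(z,1-w(z))$ is not extendible, and a set $V_z$ of size at most~$t$
  that shows this. Let $\card U\leq3$. The set
  $U\cup\bigcup_{z\in U}V_z$ has size at most $\kappa(r)$, so it is
  the domain of some $p\in P$. For $z\in U$, the restriction of $p$ to
  $V_z\cup\{z\}$ lies in~$P$, which forces $p(z)=w(z)$. Hence
  $w|_U=p|_U\in P$.
\end{proof}

\begin{proposition}\label{prop:selection}
  Let $m=\rho(\Gamma,\Delta)$ be finite, and let $\Phi$ be obtained
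  from a selection instance by Lemma~\ref{lem:sentence} with $k=2m-1$
  and $K=\kappa(m-1)$. If $\Phi$ is true in~$\Delta$, then the
  instance is satisfiable in~$\Delta$.
\end{proposition}
\begin{proof}
  Take $g$ and the families $\F_U$ from Lemma~\ref{lem:sentence}, and
  let $P$ be the set of all $p$ such that $\{p\}\in\F_U$ for some~$U$.
  By~(F3), $P$ is closed under restriction. Every $U$ of size at most
  $K$ is the domain of at most $m-1$ members of $P$ by~(F1), and of at
  least one by (F1), (F2) and Lemma~\ref{lem:partition}. Let $w$ be
  given by Lemma~\ref{lem:glue}. Then $w|_U\in Q_U$ whenever
  $\card U\leq3$, so $w$ satisfies~$\phi$. If $z\in Z_0$ and $w(z)=1$,
  then (F4) with $U=\{z\}$ shows that $g$ satisfies~$\alpha_z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  In view of Theorem~\ref{thm:simpler}, only~(a) remains.

  Membership is shown as in~\cite{BHR}. Given a sentence, rename its
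  bound variables apart, non-deterministically keep one side of every
  disjunction, and move the quantifiers to the front. In any
  structure, the sentence is true if and only if one of the possible
  results is true. Hence $\ep(\Gamma,\Delta)$ and all
  $\ep_k(\Gamma,\Delta)$ lie in $\pcsp(\Gamma,\Delta)_\np$.

  For hardness it suffices to treat width $2m-1$. Let $M$ witness
  $L\leq_\np\pcsp(\Gamma,\Delta)$. We may assume that $M$ gives up
  instead of printing a string that is not a sentence of width~$1$. We
  may also assume that on input~$s$ its outputs use only the variables
  $y_1,\dots,y_t$, where $t$ is a fixed polynomial in~$\card s$. Since
  the signature is finite and relational, there are polynomially many
  atoms in these variables, and they can be listed in logarithmic
  space. Write this list as $(\alpha_z)_{z\in Z_0}$, where $Z_0$ is a
  set of Boolean variables.

  Consider the pairs $(s,u)$ with $u\in\{0,1\}^{Z_0}$ such that
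  $\{\alpha_z:u(z)=1\}$ is the set of atoms of some output of $M$
  on~$s$. They form a language in NP. The Cook--Levin construction
  (see~\cite[Chapter~8]{Pap}) therefore computes from~$s$, in
  logarithmic space, a 3-CNF formula $\phi$ over some $Z\supseteq Z_0$
  such that $u$ extends to a satisfying assignment of $\phi$ exactly
  when $(s,u)$ is in this language. We have obtained a selection
  instance that is satisfiable in a structure if and only if some
  output of $M$ on $s$ is true in that structure.

  Compute $\Phi$ from this instance as in
  Proposition~\ref{prop:selection}. The composed map $s\mapsto\Phi$ is
  computable in logarithmic space. If $s$ is a yes-instance of~$L$,
  then the selection instance is satisfiable in~$\Gamma$, and $\Phi$
  is true in~$\Gamma$ by Lemma~\ref{lem:sentence}. If $s$ is a
  no-instance, then the selection instance is unsatisfiable
  in~$\Delta$, and $\Phi$ is false in~$\Delta$ by
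  Proposition~\ref{prop:selection}.
\end{proof}

\begin{remark}
  The size of the clauses in this reduction is bounded independently
  of~$L$. Up to the names of variables, only finitely many clauses
  occur. Take the relations that they define in $\Gamma$ and
  in~$\Delta$ as the relations of two new structures $\Gamma'$
  and~$\Delta'$. Then $\pcsp(\Gamma',\Delta')$ is complete for
  $\pcsp(\Gamma,\Delta)_\np$. So for every relational template that is
  not locally refutable, this class has a complete problem that is
  itself a promise constraint satisfaction problem.
\end{remark}

\section{Optimality of the Widths}\label{sect:optimal}

Fix $m\geq2$, and put $\ell=2m-1$ and $[m]=\{1,\dots,m\}$. The idea
behind Theorem~\ref{thm:optimal}(a) is as follows. If $\ell$
assignments satisfy a clause with fewer than $\ell$ blocks, then two
of them satisfy the same block. We build templates in which the atoms
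satisfied by two of the assignments are jointly satisfiable
in~$\Delta$, even when those satisfied by one of them are not.

Graphs are undirected and loopless, and $X\to Y$ means that there is a
homomorphism from $X$ to~$Y$. By a theorem of Erd\H{o}s~\cite{Erdos},
there are finite graphs whose girth and chromatic number both exceed
any given bound. We can therefore choose finite connected graphs
$T_0=K_2,T_1,T_2,\dots$, where $T_j$ has $n_j$ vertices, such that
\[
  \operatorname{girth}(T_j)>n_{j-1}
  \quad\text{and}\quad
  \chi(T_j)>n_{j-1}^{\,\ell}
  \qquad\text{for all }j\geq1.
\]
In particular $2=n_0<n_1<\cdots$. For $A\subseteq\N$ with $0\in A$,
let $G_A$ be the disjoint union of the graphs $T_j$ with $j\in A$.

\begin{lemma}\label{lem:cover}
  Let a finite graph $X$ be the union of graphs $X_1,\dots,X_r$ on the
  same vertex set, where $1\leq r\leq\ell$ and $X_i\to G_{A_i}$ for
  all~$i$. If $j$ lies in none of the sets $A_i$, then $T_j\not\to X$.
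\end{lemma}
\begin{proof}
  Note that $j\geq1$. Suppose that $T_j\to X$. Pulling back the~$X_i$,
  we write $T_j$ as a union of spanning subgraphs $Y_1,\dots,Y_r$ with
  $Y_i\to G_{A_i}$. The image of $Y_i$ has at most $n_j$ vertices. Its
  part in a component $T_h$ with $h<j$ has at most $n_{j-1}$ vertices.
  Its part in a component $T_h$ with $h>j$ is a forest, because the
  girth of $T_h$ exceeds~$n_j$. Thus every $Y_i$ is
  $n_{j-1}$-colourable. The product of these colourings gives
  $\chi(T_j)\leq n_{j-1}^{\,\ell}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(a)]
  Let $H_A$ be the disjoint union, over all isomorphism types, of the
  finite graphs $X$ such that $T_j\not\to X$ for every $j\notin A$.
  Since $T_j$ is connected, $T_j\not\to H_A$ for $j\notin A$.

  The signature consists of a binary symbol $E$ and unary symbols
  $P_1,\dots,P_m$. The structure $\Gamma_A$ has domain
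  $V(G_A)\times[m]$, and $\Delta_A$ has domain $V(H_A)\times[m]$. In
  both, $E$ holds between two pairs if their first coordinates are
  adjacent. The predicate $P_i$ holds of $(v,a)$ in $\Gamma_A$ if
  $a=i$, and in $\Delta_A$ if $a\neq i$.

  Let $S$ be a finite set of atoms, none of the form $E(x,x)$, and let
  $X(S)$ be the graph formed by its $E$-atoms. Say that $x$
  \emph{carries} $P_i$ if $P_i(x)\in S$. Then
  \begin{itemize}
  \item $S$ is satisfiable in $\Gamma_A$ if and only if $X(S)\to G_A$
    and no variable carries two of the~$P_i$;
  \item $S$ is satisfiable in $\Delta_A$ if and only if $X(S)\to H_A$
    and no variable carries all of the~$P_i$.
  \end{itemize}
  By Lemma~\ref{lem:cover}, a conjunction of at most $m-1$ blocks,
  each satisfiable in~$\Gamma_A$, is therefore satisfiable
  in~$\Delta_A$. So $(\Gamma_A,\Delta_A)$ is a template with
  refutation number at least~$m$. The atoms $P_1(x),\dots,P_m(x)$ show
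  that this number is exactly~$m$.

  We construct $A$ in stages, one for each total computable
  function~$f$. Before a stage we have a number $N$ and a set~$B$, and
  are committed to $A\cap\{0,\dots,N-1\}=B$. Initially $N=1$ and
  $B=\{0\}$. Put $J=\{N,\dots,N+\ell-1\}$. Let $\Psi$ be the
  existential closure of $\bigvee_{j\in J}\tau_j$, where the block
  $\tau_j$ lists the edges of~$T_j$. This sentence has width~$\ell$.
  It is true in $\Gamma_A$ if $A$ meets~$J$, and false in $\Delta_A$
  otherwise. Let $\Phi=f(\Psi)$. In both cases below, $A$ denotes any
  set that respects the new commitment.

  \emph{Case 1: for some $j\in J$, the string $\Phi$ is not a sentence
  of width $\ell-1$ that is true in $\Gamma_{B\cup\{j\}}$.} Choose
  $N'\geq N+\ell$ such that the girth of every $T_h$ with $h\geq N'$
  exceeds the length of~$\Phi$. Commit to
  $A\cap\{0,\dots,N'-1\}=B\cup\{j\}$. Then $\Psi$ is a yes-instance.
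  Suppose that $\Phi$ is a sentence of width $\ell-1$ with a
  satisfying assignment in~$\Gamma_A$. The vertices used by this
  assignment in the components $T_h$ with $h\geq N'$ induce a forest.
  Map this forest to~$T_0$ and keep all second coordinates. This gives
  a satisfying assignment in $\Gamma_{B\cup\{j\}}$, a contradiction.
  Hence $\Phi$ is not a yes-instance of
  $\ep_{\ell-1}(\Gamma_A,\Delta_A)$.

  \emph{Case 2: $\Phi$ has width $\ell-1$, and for every $j\in J$ its
  clauses have a satisfying assignment $g_j$ in
  $\Gamma_{B\cup\{j\}}$.} Commit to $A\cap\{0,\dots,N+\ell-1\}=B$.
  Then $\Psi$ is a no-instance. Let $S$ be the set of atoms of $\Phi$
  that are satisfied by $g_j$ for at least two indices~$j$. By the
  pigeonhole principle, every clause of $\Phi$ has a block all of
  whose atoms lie in~$S$. We claim that $S$ is satisfiable
  in~$\Delta_A$.

  The set $S$ contains no atom $E(x,x)$. No variable $x$ carries all
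  of the~$P_i$: each $g_j$ satisfies only one atom $P_i(x)$, so this
  would require $2m>\ell$ indices. Now let $h\notin A$. Every atom of
  $S$ is satisfied by some $g_j$ with $j\neq h$. So $X(S)$ is a union
  of spanning subgraphs $X_j$, for $j\in J\setminus\{h\}$, with
  $X_j\to G_{B\cup\{j\}}$. None of these sets $B\cup\{j\}$
  contains~$h$, so $T_h\not\to X(S)$ by Lemma~\ref{lem:cover}. As this
  holds for all $h\notin A$, we have $X(S)\to H_A$, and the claim
  follows. Hence $\Phi$ is true in $\Delta_A$ and is not a
  no-instance.

  In either case, $f$ does not reduce $\ep_\ell(\Gamma_A,\Delta_A)$ to
  $\ep_{\ell-1}(\Gamma_A,\Delta_A)$. The set $A$ determined by all the
  stages gives the required template.
\end{proof}

For the second part we round a linear program while avoiding one
critical value, a technique familiar from Boolean promise
problems~\cite{AGH,BG}. For $m=3$, the template below appears
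in~\cite{ABB}.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(b)]
  Let $\Gamma$ and $\Delta$ have domain $[m]$ and unary relations
  $P_1,\dots,P_m$, where $P_i$ is $\{i\}$ in~$\Gamma$ and
  $[m]\setminus\{i\}$ in~$\Delta$. As above, this is a template with
  refutation number~$m$.

  Given a sentence $\Phi$ of width~$m$, introduce a non-negative real
  unknown $u_{x,i}$ for each variable $x$ and each $i\in[m]$, and a
  non-negative real unknown $v_\beta$ for each occurrence $\beta$ of a
  block. Let $C$ be the polytope defined by
  \begin{itemize}
  \item $\sum_i u_{x,i}=1$ for every variable $x$;
  \item $\sum_\beta v_\beta=1$ for every clause, summing over its
    blocks;
  \item $v_\beta\leq u_{x,i}$ whenever $P_i(x)$ occurs in $\beta$.
  \end{itemize}
  Accept if and only if $C$ is non-empty and no $v_\beta$ is
  identically $1/m$ on~$C$. This can be tested in polynomial time by
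  minimizing and maximizing each~$v_\beta$.

  If $\Phi$ is true in~$\Gamma$, then $C$ has a point with coordinates
  in $\{0,1\}$, and we accept. Conversely, suppose that we accept. A
  non-empty convex set cannot be covered by finitely many hyperplanes
  none of which contains it. So $C$ has a point with $v_\beta\neq1/m$
  for all~$\beta$. At this point every clause has a block $\beta$ with
  $v_\beta>1/m$. Assign to each variable $x$ a value $a$ with
  $u_{x,a}\leq1/m$. If $P_i(x)$ occurs in a block $\beta$ with
  $v_\beta>1/m$, then $u_{x,i}>1/m$, so the value of $x$ differs
  from~$i$. Thus $\Phi$ is true in~$\Delta$.
\end{proof}

\section{Structures With Function Symbols}\label{sect:functions}

We now let the finite signature contain function symbols, so that
atoms may contain arbitrary terms. It was shown in~\cite{BHR} that a
locally refutable structure can then have an NP-hard problem. The
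example given there is infinite and has no equality. Both features are
necessary, unless every problem in NP is in $\logspace$.

\begin{theorem}\label{thm:functions}
  Let $(\Gamma,\Delta)$ be a template with a finite signature that may
  contain function symbols. Suppose that $\Delta$ is finite, or that
  some relation symbol denotes equality in both structures. Then all
  conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}
\begin{proof}
  Suppose first that the template is locally refutable. We claim that
  $\Delta$ has a valid element $b$ that lies in a finite substructure.
  For finite $\Delta$ this is Proposition~\ref{prop:finite}. If
  equality is available, take an atom $R(\bar x_R)$ for every relation
  that is non-empty in~$\Gamma$, and an atom $f(\bar x_f)=y_f$ for
  every function symbol, including constants. Use distinct variables
  throughout, and add the equalities between all pairs of these
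  variables. Each atom is satisfiable in~$\Gamma$, so their
  conjunction has a solution in~$\Delta$. This solution is constant,
  say with value~$b$. Then $\{b\}$ is closed under all functions, and
  every relation that is non-empty in $\Gamma$ contains $(b,\dots,b)$
  in~$\Delta$. So $b$ is valid.

  The algorithm deletes the quantifiers of~$\Phi$, sets all variables
  to~$b$, and evaluates the result in the finite substructure. If
  $\Phi$ is true in~$\Gamma$, it accepts by validity and monotonicity.
  If it accepts, then $\Phi$ is true in~$\Delta$. The bracketed
  expressions over finitely many operations on a fixed finite set that
  have a given value form a parenthesis language, and such languages
  are in $\logspace$~\cite{Lynch}.

  Now let the refutation number be finite.
  Theorem~\ref{thm:simpler} gives~(b), and the proof of membership
  in~(a) is unchanged. If $\Delta$ is finite, hardness in~(a) follows
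  from~(b) and Remark~\ref{rmk:finite}. If equality is available, let
  the machine $M$ in the proof of Theorem~\ref{thm:main} introduce a
  new variable for each subterm of its output. The new output is
  equivalent to the old one in both structures, and has only atoms of
  the forms $R(y_{i_1},\dots,y_{i_r})$ and
  $f(y_{i_1},\dots,y_{i_r})=y_j$. There are polynomially many such
  atoms in $y_1,\dots,y_t$. We use them as the list
  $(\alpha_z)_{z\in Z_0}$, and the rest of that proof applies.
\end{proof}

Without either hypothesis, completeness can fail as well, even when
$\Gamma=\Delta$.

\begin{proposition}
  There is a structure $\Gamma$, with three unary relations, two unary
  functions and one constant, that is not locally refutable and for
  which $\ep(\Gamma,\Gamma)$ is not hard for $\csp(\Gamma)_\np$, even
  under polynomial-time Turing reductions.
\end{proposition}
\begin{proof}
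  For $A\subseteq\{0,1\}^*$, let $\Gamma$ have domain
  $\{0,1\}^*\cup\{a_0,a_1\}$. The constant denotes the empty word. For
  $i\in\{0,1\}$, the function $f_i$ appends $i$ to a word and fixes
  $a_0$ and~$a_1$. The relations are $U_0=\{a_0\}$, $U_1=\{a_1\}$ and
  $R=A\cup\{a_0,a_1\}$. The atoms $U_0(x)$ and $U_1(x)$ show that
  $\Gamma$ is not locally refutable. The language
  $L_A=\{1^n: A\cap\{0,1\}^n\neq\emptyset\}$ lies in
  $\csp(\Gamma)_\np$: guess a word of length~$n$ and output $R(t)$,
  where $t$ is the variable-free term denoting it.

  Every atom has at most one variable. If it holds when this variable
  is a word, then it is an $R$-atom and also holds at~$a_0$. Hence the
  quantifiers of an existential positive sentence can be restricted to
  $\{a_0,a_1\}$, where the truth of atoms with a variable does not
  depend on~$A$. After the variable-free atoms have been evaluated by
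  queries to~$A$, one query to SAT decides the sentence. So
  $\ep(\Gamma,\Gamma)\in\mathrm{P}^{A\oplus\mathrm{SAT}}$.

  It remains to choose $A$ with
  $L_A\notin\mathrm{P}^{A\oplus\mathrm{SAT}}$, which the
  diagonalization of Baker, Gill and Solovay~\cite{BGS} does. Start
  with $A=\emptyset$. For each polynomially clocked oracle machine in
  turn, choose $n$ larger than all lengths chosen or queried so far
  and such that the clock is below~$2^n$. Run the machine on $1^n$
  with the current oracle $A\oplus\mathrm{SAT}$. If it rejects, add to
  $A$ a word of length $n$ that it did not query.
\end{proof}

\section{Conclusion}

For every template with a finite relational signature, over finite or
infinite domains, $\ep(\Gamma,\Delta)$ is in $\logspace$ if the
refutation number $m$ is infinite, and is complete for
$\pcsp(\Gamma,\Delta)_\np$ otherwise. Width $2m-1$ is the least width
that guarantees completeness for all such templates with refutation
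number~$m$. Width $m+1$ is the least that guarantees NP-hardness,
unless $\mathrm{P}=\np$. With function symbols the classification
persists if equality is available or $\Delta$ is finite, and it can
fail otherwise. Our lower bound on the width for completeness concerns
many-one reductions. We leave open whether a smaller width suffices
under polynomial-time Turing reductions when $m\geq3$.

\end{document}
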